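# Minimax mean squared error for low-order network interference under hidden bias in treatment assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

For fixed interaction order $\beta\ge1$ and nominal treatment probability $p\in(0,1)$, this paper determines the minimax risk of estimating the total treatment effect when the assignment law is only approximately Bernoulli. The $n$ outcomes are polynomials of order $\beta$, bounded by $B$, on a known graph of degree at most $d$, where $\beta\le d\le n$. Each unit's conditional log-odds of treatment lies within $\gamma\le1$ of its nominal value. Let $k=\beta$, except that $k=\beta-1$ when $p=1/2$ and $\beta$ is even. Up to constants depending on $(\beta,p)$, the risk on the hardest graph is

$$B^2\min\Big\{1,\ \frac{d^{k+1}}n+\gamma^2d^2\Big\}\qquad\text{or}\qquad B^2\min\Big\{1,\ \frac{d^{k+1}}n+\frac{\gamma^2d^{k+1}}{L^{k-1}}\Big\},$$

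according as the assignments are independent or may be dependent. Here $L=\min\{d,\log(e+n\gamma^2)\}$.

The amplification of hidden bias occurs on every regular network. When $n\asymp d^a$ with $a>k+1$, the most favourable $d$-regular network tolerates $\gamma$ up to the exponent $d^{-\max\{1/2,\,1-1/k\}}$ under independence and $d^{-k/2}$ under dependence. Expanders attain both exponents. For $\beta=1$, a semidefinite program determines the minimax root mean squared error on each individual network, up to a factor $\log n$ and a sampling term $Bd/\sqrt n$.

## 1 Introduction

Low-order interference models raise a basic robustness question: how close to random must the assignment be? Under Bernoulli assignment, the treated fraction of a neighborhood of size $d$ varies by about $d^{-1/2}$. Estimators of the all-treated-versus-all-control effect extrapolate from this narrow range, using the exact assignment law. That law is unavailable in observational studies, and it is only approximate in experiments with overrides or self-selection.

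For exact Bernoulli assignment, CausalSmith [2026] proved that the minimax mean squared error is of order $B^2\min\{1,d^{k+1}/n\}$, where $k$ is the exposed interaction order. The present paper keeps that outcome model and lets the assignment law be unknown. The law may be related to the potential outcomes in any way, provided each unit's conditional log-odds of treatment is within $\gamma$ of the nominal value. Without interference, such hidden bias costs an error of order $B\gamma$.

The first result is a matched frontier in $(n,d,\gamma)$ for fixed $(\beta,p)$. If assignments are independent, the hardest graph multiplies the hidden bias by $d$, whatever the interaction order. If they may be dependent, the multiplier is $d^{(k+1)/2}/L^{(k-1)/2}$. For $k\ge2$, additional units reduce this multiplier only logarithmically, and it reaches order $d$ only in exponentially large populations. Clipped SNIPE, the usual estimator for this model, attains the first rate. An estimator that extrapolates from atypically treated neighborhoods attains the second.

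The hardest graphs are disjoint complete blocks, so one might hope that the amplification is an artifact of community structure. The second result proves lower bounds on every regular network, and upper bounds with the same exponents on expanders. For $n\asymp d^a$ with $a>k+1$, the critical size of $\gamma$ for uniformly consistent estimation has the following exponents.

| | Independent assignments | Dependent assignments |
|---|---|---|
| Hardest network of degree at most $d$ | $d^{-1}$ | $d^{-(k+1)/2}$ |
| Easiest $d$-regular network | $d^{-\max\{1/2,\,1-1/k\}}$ | $d^{-k/2}$ |

The third result treats first-order interference network by network. A semidefinite program measures how much of a total effect confounding can imitate on the given graph, up to a logarithmic factor and a sampling term. Its dual supplies an estimator.

Section 2 reviews related work, Section 3 defines the problem, and Sections 4 and 5 state and interpret the results. The appendices contain the proofs.

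## 2 Related work

Cortez-Rodriguez et al. [2023] introduced SNIPE for low-order outcomes, and Eichhorn et al. [2024] extended it to other known designs. The closest result is the Bernoulli frontier of CausalSmith [2026], which is the case $\gamma=0$ of Theorem 1 and supplies its sampling term. The minimax analyses of Kandiros et al. [2026], Karwa and Airoldi [2026] and Delarue and Lobel [2026] also take the design to be known.

Bounds on treatment odds are the standard model of hidden bias [Rosenbaum, 1987, Tan, 2006]. VanderWeele [2011] and VanderWeele et al. [2014] develop sensitivity analyses for contagion and interference. Shalizi and Thomas [2011] show that latent homophily is generically confounded with contagion, and Angrist [2014] stresses the weakness of chance variation in large peer groups. Bias amplification in regression is discussed by Pearl [2010]. To my knowledge, the minimax dependence of the error on hidden bias, degree, interaction order and graph has not been determined before.

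Several tools are borrowed.

- The window estimator combines reweighting to other treatment probabilities [Tchetgen Tchetgen and VanderWeele, 2012] with polynomial extrapolation [Cortez et al., 2022].
- Lemma 2 uses conditional centering as in Chatterjee [2007].
- The dependent model is a strong form of the sources of Santha and Vazirani [1986]. Its lower bounds use the link between these sources and differential privacy observed by McGregor et al. [2010].
- Moment-matching priors go back to Lepski et al. [1999].
- The proof of Theorem 3 uses the Gaussian linearization of an Ising model, as in Bauerschmidt and Bodineau [2019], and convex duality, as in Donoho [1994]. Its program resembles the theta function of Lovász [1979].

## 3 Setup and assumptions

Potential outcomes are fixed, and expectations are over the assignment $Z\in\{0,1\}^n$. Throughout, $1\le\beta\le d\le n$, $B>0$ and $0\le\gamma\le1$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $(\beta,p)$. Write $P$ for the product Bernoulli$(p)$ law, $v=p(1-p)$ and $X_j=Z_j-p$.

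**Assumption 1** (Hidden bias). *The unknown law $Q$ of $Z$ has full support and satisfies*

$$\big|\operatorname{logit}Q(Z_j=1\mid Z_{-j})-\operatorname{logit}p\big|\le\gamma\qquad\text{for every }j.$$

*The set of these laws is $\mathcal Q^{\rm dep}_\gamma$. The subset of product laws is $\mathcal Q^{\rm ind}_\gamma$.*

Equivalently, $\log(dQ/dP)$ is $\gamma$-Lipschitz in Hamming distance.

**Assumption 2** (Bounded degree). *The directed graph $G$ is known. Its in-neighborhoods satisfy $|N_i|\le d$, and each unit belongs to at most $d$ of them. Loops are allowed.*

The adjacency matrix is $\mathbf A_{ij}=\mathbf 1\{j\in N_i\}$. The graph is *$d$-regular* if all in- and out-degrees equal $d$.

**Assumption 3** (Bounded low-order outcomes). *For each $i$,*

$$Y_i(z)=\sum_{S\subseteq N_i,\ |S|\le\beta}c_{i,S}\prod_{j\in S}z_j .$$

*The coefficient-mass class requires $\sum_S|c_{i,S}|\le B$. The larger bounded-outcome class requires $\max_z|Y_i(z)|\le B$.*

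Lower bounds are proved for the smaller class and upper bounds for the larger, so every theorem holds for both.

**Definition 1** (Minimax risks). The estimand is $\tau=n^{-1}\sum_i\{Y_i(\mathbf 1)-Y_i(\mathbf 0)\}$. For $\bullet\in\{{\rm ind},{\rm dep}\}$, put

$$R^\bullet(G,\gamma)=\inf_{\widehat\tau}\ \sup_{Y,\ Q\in\mathcal Q^\bullet_\gamma}\mathbb E_Q(\widehat\tau-\tau)^2,\qquad R^\bullet_{n,d}(\gamma)=\max_GR^\bullet(G,\gamma).$$

Estimators may use $G,\beta,p,B,\gamma$, the assignment $Z$ and the outcomes $Y_i(Z)$. *Clipping* means projection onto $[-2B,2B]$, which never increases the error.

**Definition 2** (Exposed order and SNIPE). Let $\Delta_r(p)=(1-p)^r-(-p)^r$, and let $k$ be the largest $r\le\beta$ with $\Delta_r(p)\neq0$. With $e_r$ the elementary symmetric polynomial of degree $r$,

$$w_i=\sum_{r=1}^k\Delta_r(p)v^{-r}e_r(X_{N_i}),\qquad \widehat\tau^{\rm SNIPE}=\frac1n\sum_iY_i(Z)w_i .$$

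When $|N_i|=d$, the score energy $A_d=\mathbb E_Pw_i^2$ is of order $d^k$.

**Definition 3** (Window estimator). For $1\le\ell\le d$, let $q_0,\dots,q_k$ be equally spaced from $p-\frac v2\sqrt{\ell/d}$ to $p+\frac v2\sqrt{\ell/d}$. Let $\alpha_0,\dots,\alpha_k$ satisfy $\sum_m\alpha_mf(q_m)=f(1)-f(0)$ for all polynomials $f$ of degree at most $k$. Define

$$\Lambda_{i,q}=\prod_{j\in N_i}\Big(1+\frac{(q-p)X_j}v\Big),\qquad \widehat\tau_\ell=\frac1n\sum_iY_i(Z)\sum_{m=0}^k\alpha_m\Lambda_{i,q_m}.$$

The factor $\Lambda_{i,q}$ is the likelihood ratio of Bernoulli$(q)$ to Bernoulli$(p)$ assignment on $N_i$.

**Definition 4** (Confounding program). Let $\Theta(G,\gamma)$ be the maximum of $n^{-1}\sum_{i,j}\langle a_i,b_j\rangle$ over Euclidean vectors with

$$|a_i|_2\le1,\qquad |b_j|_2\le\gamma,\qquad \langle a_i,b_j\rangle=0\ \text{ for }j\notin N_i,\qquad \sum_j|\langle a_i,b_j\rangle|\le1 .$$

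This is a semidefinite program in the Gram matrix of the $2n$ vectors.

### 3.1 Discussion of the assumptions

The independent model is a finite-population form of Rosenbaum's model with $\Gamma=e^{2\gamma}$. The dependent model also allows units to react weakly to one another's treatments, for example by leaning toward the majority choice in their group. Both models reduce to exact Bernoulli assignment at $\gamma=0$.

## 4 Main results

The results have the following roles.

| Role | Scope | Location |
|---|---|---|
| Minimax frontier | hardest graph, every fixed order | Theorem 1 |
| Universal amplification and its sharpness | regular graphs, every fixed order | Theorem 2, Corollary 1 |
| Graph-specific error | each graph, first order | Theorem 3 |

**Theorem 1** (Hidden-bias frontier). *Under Assumptions 1 to 3, with $L=\min\{d,\log(e+n\gamma^2)\}$,*

$$R^{\rm ind}_{n,d}(\gamma)\asymp B^2\min\Big\{1,\frac{d^{k+1}}n+\gamma^2d^2\Big\},\qquad R^{\rm dep}_{n,d}(\gamma)\asymp B^2\min\Big\{1,\frac{d^{k+1}}n+\frac{\gamma^2d^{k+1}}{L^{k-1}}\Big\}.$$

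*Clipped SNIPE attains the first rate, and clipped $\widehat\tau_L$ attains the second. Over $\mathcal Q^{\rm dep}_\gamma$, the worst-case risk of unclipped SNIPE is at least $cB^2\min\{1,\gamma^2d^{k+1}\}$.*

The next theorem removes the maximum over graphs.

**Theorem 2** (Every regular network). *Under Assumptions 1 to 3, let $G$ be $d$-regular and $n\ge3$.*

*(a) Whatever the structure of $G$,*

$$\frac{R^{\rm ind}(G,\gamma)^{1/2}}B\ge c\min\Big\{1,\frac{\gamma\sqrt d+\gamma^kd^{k-1}}{(\log n)^{3k+2}}\Big\}-\frac C{\sqrt n},$$

$$\frac{R^{\rm dep}(G,\gamma)^{1/2}}B\ge c\min\Big\{1,\frac{\gamma d^{k/2}}{(\log n)^{k/2}}\Big\}-\frac C{\sqrt n}.$$

*(b) With $\lambda=\max\{\sqrt d,\ \|\mathbf A-\frac dn\mathbf 1\mathbf 1^\top\|_{\rm op}\}$,*

$$\frac{R^{\rm ind}(G,\gamma)^{1/2}}B\le C\Big(\gamma\lambda+\gamma^k\lambda^2d^{k-2}+\frac{\lambda d^{k/2}}{\sqrt n}\Big),\qquad \frac{R^{\rm dep}(G,\gamma)^{1/2}}B\le C\Big(\gamma\lambda d^{(k-1)/2}+\frac{\lambda d^{k/2}}{\sqrt n}\Big).$$

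When $\lambda=O(\sqrt d)$, the hidden-bias terms in (a) and (b) agree up to powers of $\log n$.

**Corollary 1** (Critical exponents). *Fix $a>k+1$ and $b\ge0$. Let $d\to\infty$, with $n$ of order $d^a$ and $\gamma=d^{-b}$. Each risk below, divided by $B^2$, tends to zero if $b>b_\star$ and stays bounded away from zero if $b<b_\star$.*

| Risk | $b_\star$ |
|---|---|
| $R^{\rm ind}_{n,d}(\gamma)$ | $1$ |
| $R^{\rm dep}_{n,d}(\gamma)$ | $(k+1)/2$ |
| $\min_{G\ d\text{-regular}}R^{\rm ind}(G,\gamma)$ | $\max\{1/2,\,1-1/k\}$ |
| $\min_{G\ d\text{-regular}}R^{\rm dep}(G,\gamma)$ | $k/2$ |

At first order, one program governs both assignment models on every graph, regular or not.

**Theorem 3** (Graph-specific first-order error). *Under Assumptions 1 to 3 with $\beta=1$ and $n\ge3$,*

$$\frac{cB\,\Theta(G,\gamma)}{\log n}\le R^{\rm ind}(G,\gamma)^{1/2}\le R^{\rm dep}(G,\gamma)^{1/2}\le CB\Big\{\Theta(G,\gamma)+\frac d{\sqrt n}\Big\}.$$

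*The upper bound is attained by $(nv)^{-1}\sum_{i,j}W_{ij}Y_i(Z)X_j$, for a matrix $W$ depending only on $(G,d,\gamma)$.*

## 5 Discussion and extensions

The exponents reflect different ways of confounding. In a complete block, one hidden trait shifts all $d$ treatment probabilities together, which produces a spurious effect of order $\gamma d$. On an arbitrary regular network, unrelated traits accumulate in a neighborhood like a random walk, which produces $\gamma\sqrt d$. A fraction $1/d$ of the units can also have their entire neighborhoods shifted. Extrapolation of order $k$ turns these rare shifts into an error $(\gamma d)^k/d$.

Dependent bias can instead bend the observed relation between outcome and treated fraction. Over a window of width $\sqrt{\ell/d}$ the distortion is $\gamma\sqrt{\ell d}$, and extrapolation multiplies it by $(d/\ell)^{k/2}$. For $k\ge2$, a wider window lowers the bias but relies on exponentially rarer neighborhoods. The choice $\ell=L$ balances the two.

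Each upper bound $\overline R$ on the risk gives a sensitivity interval $\widehat\tau\pm(\overline R/\alpha)^{1/2}$ with coverage at least $1-\alpha$. The lower bounds also limit testing, because each hidden-bias construction compares a model having spillovers with one in which treatment affects nobody.

The matrix $W$ in Theorem 3 may put weight on non-neighbors. Their treatments cannot affect $Y_i$ but can reveal its confounders, so they act as negative controls in the sense of Egami and Tchetgen Tchetgen [2024]. On a $d$-regular graph,

$$\min\{1,\gamma\sqrt d\}\le\Theta(G,\gamma)\le\min\{1,\gamma d\}.$$

For the left inequality, take $a_i=\mathbf 1_{N_i}/\sqrt d$ and let $b_j$ be the $j$th coordinate vector times $\min\{\gamma,d^{-1/2}\}$. The right inequality is immediate, and it is an equality for disjoint complete $d$-blocks.

### 5.1 Limitations and future work

The graph is known, the nominal probability is common to all units, and $(\beta,p)$ is fixed. The logarithmic factors in Theorems 2 and 3 are not claimed to be necessary, and their sampling terms need not be sharp on a given graph. A graph-specific formula for higher orders remains open.

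# Appendices

## A Proofs and auxiliary lemmas

By scaling, take $B=1$. Functions on the cube are identified with their multilinear extensions. Thus $\partial_jf$ is the difference between the values at $z_j=1$ and $z_j=0$. With $z^{\oplus j}$ denoting a flip of coordinate $j$,

$$\partial_j(fg)(z)=f(z)\,\partial_jg(z)+g(z^{\oplus j})\,\partial_jf(z).\tag{1}$$

Write $\|\cdot\|_Q$ for the $L^2(Q)$ norm, and put $\mu_i(q)=Y_i(q\mathbf 1)$. This is the mean of $Y_i$ under Bernoulli$(q)$ assignment. For any $\bar p$, Taylor's formula gives

$$Y_i(\mathbf 1)-Y_i(\mathbf 0)=\sum_{r=1}^\beta\Delta_r(\bar p)\,\mu_i^{(r)}(\bar p)/r!.\tag{2}$$

Define $\mathcal Tf(z)=\int_0^1f(p\mathbf 1+t(z-p\mathbf 1))\,dt$. This operator averages values of $f$ on the cube and multiplies $\prod_{j\in S}X_j$ by $1/(|S|+1)$. It therefore preserves $P$-means, degrees and the set of coordinates used, and it contracts $L^2(P)$.

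**Lemma 1** (Bounded polynomials). *For $\omega\in\mathbb C^n$ with $|\omega|_\infty\le4$, we have $|Y_i(\omega)|+|\nabla Y_i(\omega)|_1\le C$.*

*Proof.* Let $|\omega|_\infty\le5$ and write $\omega=\frac12\mathbf 1+x+\mathrm iy$ with $x,y$ real. The polynomial $(s,t)\mapsto Y_i(\frac12\mathbf 1+sx+ty)$ has degree at most $\beta$ and is bounded by one on $[-1/24,1/24]^2$. By equivalence of norms in finite dimension, its modulus at $(1,\mathrm i)$ is at most $C$. Cauchy's estimate along directions with unimodular entries bounds the gradient. ∎

The next lemma replaces orthogonal expansion, which is unavailable under dependence.

**Lemma 2** (Second moments under hidden bias). *Let $Q\in\mathcal Q^{\rm dep}_\gamma$.*

*(a) If $S=\sum_jX_jg_j$, where $g_j$ does not depend on $Z_j$, then*

$$\mathbb E_QS^2\le\gamma^2\,\mathbb E_Q|g|_1^2+\mathbb E_Q\big[|g|_2|\nabla S|_2\big].$$

*Every $S$ with $\mathbb E_PS=0$ has this form with $g=\mathcal T\nabla S$.*

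*(b) If $\gamma d\le1$ and $f\ge0$ depends on at most $2d$ coordinates, then $\mathbb E_Qf\le e^2\mathbb E_Pf$.*

*(c) Let $\gamma d\le1$, and let $F_i$ be a polynomial in $z_{N_i}$ of degree at most $2\beta$ with $\|F_i\|_P\le a$. For $S=\sum_i(F_i-\mathbb E_PF_i)$ and $g=\mathcal T\nabla S$,*

$$\mathbb E_Q\big[|g|_2|\nabla S|_2\big]\le Cnda^2,\qquad \|S/n\|_Q\le Ca\sqrt d\,(\gamma+n^{-1/2}).$$

*Proof.* (a) Put $\pi_j=Q(Z_j=1\mid Z_{-j})$, so that $|\pi_j-p|\le\gamma/4$. Split $X_j=(\pi_j-p)+(Z_j-\pi_j)$ and condition on $Z_{-j}$:

$$\mathbb E_QS^2=\mathbb E_Q\Big[S\sum_j(\pi_j-p)g_j\Big]+\mathbb E_Q\sum_j\pi_j(1-\pi_j)g_j\,\partial_jS .$$

The first term is at most $\frac12\mathbb E_QS^2+\frac{\gamma^2}{32}\mathbb E_Q|g|_1^2$, and the second is at most $\frac14\mathbb E_Q[|g|_2|\nabla S|_2]$. The representation is the fundamental theorem of calculus along the segment from $p\mathbf 1$ to $z$.

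(b) The marginal density of $Q$ relative to $P$ on these coordinates has mean one. One flip changes it by a factor of at most $e^\gamma$, so it is at most $e^{2\gamma d}$.

(c) For vectors $u_i$ supported on $N_i$, the out-degree bound gives

$$\Big|\sum_iu_i\Big|_2^2\le d\sum_i|u_i|_2^2.\tag{3}$$

Orthogonal expansion under $P$ gives $\mathbb E_P|\mathcal T\nabla F_i|_2^2\le\mathbb E_P|\nabla F_i|_2^2\le2\beta a^2/v$. With (3) and (b), this proves the first claim. Also $|\mathcal T\nabla F_i|_1\le\sqrt d\,|\mathcal T\nabla F_i|_2$, so $\||g|_1\|_Q\le Cna\sqrt d$. Now apply (a). ∎

**Lemma 3** (Product laws). *Let $Q$ be a product law with probabilities $\pi_j=\bar p+u_j$, where $\bar p\in(0,1)$ and $|u_j|\le\gamma/2$. Put $\bar v=\bar p(1-\bar p)$.*

*(a) If $F_i$ depends only on $z_{N_i}$, then $\operatorname{Var}_Q\sum_iF_i\le d\sum_i\operatorname{Var}_QF_i$.*

*(b) For $0\le r\le\beta$,*

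$$\Big|\mathbb E_Q\big[Y_i\,e_r(Z_{N_i}-\bar p)\big]-\bar v^r\mu_i^{(r)}(\bar p)/r!\Big|\le C\Big\{\gamma+\sum_{s=1}^r|e_s(u_{N_i})|\Big\}.$$

*(c) Every real vector $x$ satisfies $|e_s(x)|\le C(|\sum_jx_j|+|x|_2)^s$ for $s\le\beta$.*

*Proof.* (a) This is the overlap argument of CausalSmith [2026]. Each nonconstant orthogonal monomial for $Q$ occurs in at most $d$ summands, and Cauchy–Schwarz applies to its coefficient.

(b) By multilinearity,

$$\mathbb E_Q\Big[Y_i\prod_{j\in N_i}\{1+t(Z_j-\bar p)\}\Big]=Y_i(\omega(t))\prod_{j\in N_i}(1+tu_j),\qquad \omega_j(t)=\frac{\pi_j\{1+t(1-\bar p)\}}{1+tu_j}.$$

For complex $|t|\le1$, we have $|\omega_j(t)|\le4$ and $|\omega_j(t)-\bar p-t\bar v|\le C\gamma$. By Lemma 1 and Cauchy's estimate, the Taylor coefficients of $Y_i(\omega(t))$ are bounded and lie within $C\gamma$ of those of $\mu_i(\bar p+t\bar v)$. Compare coefficients of $t^r$.

(c) We have $|\prod_j(1+tx_j)|\le\exp(|t||\sum_jx_j|+|t|^2|x|_2^2/2)$. Apply Cauchy's estimate at radius $(|\sum_jx_j|+|x|_2)^{-1}$. ∎

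The last two lemmas support the lower bounds.

**Lemma 4** (Two-valued outcomes). *Let $h$ be a polynomial in $z_{N_i}$ of degree at most $\beta$ and coefficient mass at most one. There is a random outcome function $Y_i$ in the coefficient-mass class such that, for every $z$,*

$$\Pr\{3Y_i(z)=y\}=\tfrac12\{1+yh(z)\},\qquad y=\pm1 .$$

*If $h$ is constant, so is $Y_i$.*

*Proof.* Let $\chi_S=2\prod_{j\in S}z_j-1$. Each monomial equals $(\chi_S+\chi_\varnothing)/2$, so $h$ is a convex combination of the functions $\pm\chi_S$ with $S\subseteq N_i$ and $|S|\le\beta$. Draw one of them with these weights and divide it by three. For constant $h$, only $\pm\chi_\varnothing$ are needed. ∎

Call $h$ the *profile* of this random outcome, and write $y_i=3Y_i(Z)$. A *prior* is a law on admissible pairs $(Y,Q)$.

**Lemma 5** (Two priors). *Suppose two priors induce data laws within total variation $1/4$. Suppose $\tau=0$ under prior 0, and $|\tau|\ge\theta$ with probability at least $3/4$ under prior 1. Then the minimax risk is at least $\theta^2/16$.*

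*Proof.* We have $\Pr_0(|\widehat\tau|\ge\theta/2)+\Pr_1(|\widehat\tau|<\theta/2)\ge3/4$. The two probabilities of an error of at least $\theta/2$ therefore sum to at least $1/2$. ∎

## B Verification note

The proofs have not been machine-checked. They use the minimax and Hahn–Banach theorems, symmetrization, the inequalities of Hoeffding, Khintchine and Pinsker, and the following results.

- **(E1)** At $\gamma=0$, the minimax risk over graphs of degree at most $d$ and the coefficient-mass class is at least $cB^2\min\{1,d^{k+1}/n\}$ [CausalSmith, 2026, Theorem 1].
- **(E2)** If the $\varphi_i$ are $\kappa$-Lipschitz and vanish at zero, and the $\varepsilon_i$ are independent uniform signs, then $\mathbb E\sup_{t\in T}|\sum_i\varepsilon_i\varphi_i(t_i)|\le2\kappa\,\mathbb E\sup_{t\in T}|\sum_i\varepsilon_it_i|$ for bounded $T$ [Ledoux and Talagrand, 1991, Theorem 4.12].
- **(E3)** A convex function of independent $[0,1]$ variables that is $1$-Lipschitz in Euclidean norm exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [Boucheron et al., 2013, Theorem 6.10].
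- **(E4)** A polynomial of degree at most $J$ satisfies $\|f'\|_\infty\le J^2\|f\|_\infty$ on $[-1,1]$ (Markov's inequality). Hence $\|f\|_\infty\le CJ^2\int_{-1}^1|f|$.
- **(E5)** If $\xi$ has mean zero and density $e^{-V}$ with $\nabla^2V\succeq\frac12I$, then $\mathbb Ee^{\langle a,\xi\rangle}\le e^{|a|_2^2}$. This follows by applying the variance inequality of Brascamp and Lieb [1976] to exponential tilts.
- **(E6)** For fixed $\alpha>0$ and $n^\alpha\le d\le n/2$, there are $d$-regular directed graphs with second singular value at most $C_\alpha\sqrt d$ [Tikhomirov and Youssef, 2019].

## C Proofs of the main results

### Proof of Theorem 1

If $\gamma d>1$, both claimed rates are of order one and clipping gives the upper bounds. So assume $\gamma d\le1$ in Steps 1 and 2.

**1. Independent upper bound.** Apply Lemma 3(b) with $\bar p=p$. Since $|e_s(u_{N_i})|\le(\gamma d)^s\le\gamma d$, identity (2) shows that SNIPE has bias at most $C\gamma d$. By Lemmas 3(a) and 2(b), its variance is at most $Cd^{k+1}/n$.

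**2. Dependent upper bound.** The rule in Definition 3 is exact for polynomials of degree $\beta$. Indeed, if $k<\beta$, then $p=1/2$ and $\alpha_{k-m}=-\alpha_m$, so both sides vanish on the even function $(q-1/2)^\beta$. Lagrange's formula gives $\sum_m|\alpha_m|\le C(d/\ell)^{k/2}$.

Fix a node $q$, and put $F_i=Y_i\Lambda_{i,q}-\mu_i(q)$ and $S=\sum_iF_i$. Then $\mathbb E_PS=0$. Each factor of $\Lambda_{i,q}$ is at least $1/2$, so $|\partial_j\Lambda_{i,q}|\le\sqrt{\ell/d}\,\Lambda_{i,q}$. By (1) and Lemma 1,

$$|\nabla F_i|_1\le C\sqrt{\ell d}\,\Lambda_{i,q},\qquad |\nabla F_i|_2\le C\sqrt\ell\,\Lambda_{i,q}.$$

The same bounds hold for $\mathcal T\nabla F_i$, with $\bar\Lambda_i=\mathcal T\Lambda_{i,q}$ on the right. Both $\Lambda_{i,q}$ and $\bar\Lambda_i$ have $P$-mean one, and their second moments are at most $\{1+(q-p)^2/v\}^d\le e^\ell$.

Lemma 2(b) gives $\mathbb E_Q\bar\Lambda_i\bar\Lambda_l\le e^2$ when $N_i$ and $N_l$ are disjoint. It gives the bound $e^{2+\ell}$ for the at most $nd^2$ remaining pairs. With $g=\mathcal T\nabla S$, this and (3) yield

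$$\mathbb E_Q|g|_1^2\le C\ell d\,(n^2+nd^2e^\ell),\qquad \mathbb E_Q\big[|g|_2|\nabla S|_2\big]\le C\ell d\,ne^\ell .$$

Since $\gamma d\le1$, Lemma 2(a) gives $\mathbb E_Q(S/n)^2\le C\ell d(\gamma^2+e^\ell/n)$. Summing over nodes,

$$\mathbb E_Q(\widehat\tau_\ell-\tau)^2\le C\,\frac{d^{k+1}}{\ell^{k-1}}\Big(\gamma^2+\frac{e^\ell}n\Big).$$

At $\ell=L$ we have $e^\ell/n\le e/n+\gamma^2$, which proves the upper bound.

**3. Reduction to blocks.** By (E1), it remains to prove the lower bounds involving $\gamma>0$. Form $m=\lfloor n/d\rfloor$ complete blocks with loops. Leftover units are isolated, with zero outcomes and Bernoulli$(p)$ assignments. The priors below are independent across blocks, and all units of a block share one outcome function from Lemma 4.

In each construction, prior 1 gives $|\mathbb E\tau|\ge c\delta$ and $\operatorname{Var}\tau\le1/m$. If $m\delta^2$ exceeds a large constant, Chebyshev's inequality and Lemma 5 give risk at least $c\delta^2$. Otherwise (E1) already gives this bound. Write $\bar z$ for the treated fraction of a block.

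**4. Independent lower bound.** Put $\epsilon=v\gamma/2$ and $\delta=\frac v4\min\{1,\gamma d\}$. Under both priors, a block draws $s$ uniformly from $[-1,1]$ and uses the product law $P_\pi$ with $\pi=p+\epsilon s$. Since $\pi(1-\pi)\ge v/2$ throughout this range, the law is admissible. The two profiles are

$$h_0=\frac{2\delta s}{d\epsilon},\qquad h_1(z)=\delta(1-s^2)\frac{\bar z-\pi}{\pi(1-\pi)} .$$

Both have mass at most one, and the mean of $h_1(\mathbf 1)-h_1(\mathbf 0)$ is at least $2\delta$. Moreover,

$$h_1(z)P_\pi(z)=\frac\delta{d\epsilon}(1-s^2)\frac{\partial}{\partial s}P_\pi(z).$$

Integration by parts gives $\int h_1(z)P_\pi(z)\,ds=\int h_0P_\pi(z)\,ds$ for every $z$. The two data laws are therefore identical.

**5. Dependent lower bound.** Let $x=\bar z-p$ and $\rho=K\sqrt{L/d}$, where $K\ge1$ is a large constant. Let $\phi(x)$ be the $k$th power of the projection of $x$ onto $[-\rho,\rho]$. Put

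$$\delta=\min\Big\{2^{-k},\ \frac{\gamma d}{2k\rho^{k-1}}\Big\}.$$

Prior 1 uses the law $P$ and the profile $\delta x^k$, which has mass at most one and contrast $\delta\Delta_k(p)$.

For prior 0, consider the block law $\frac12P(z)\{1+y\delta\phi(x)\}$. Draw $y$ from its marginal, make the outcomes constant at $y/3$, and assign treatment by $Q_y\propto P\{1+y\delta\phi\}$. One flip changes $\log(dQ_y/dP)$ by at most $2\delta k\rho^{k-1}/d\le\gamma$, so this prior is admissible.

Hoeffding's inequality and Cauchy–Schwarz give

$$\mathbb E_P\{x^k-\phi(x)\}^2\le\mathbb E_P\big[x^{2k}\mathbf 1\{|x|>\rho\}\big]\le Cd^{-k}e^{-K^2L}.\tag{4}$$

The chi-square divergence between the block laws is at most $2\delta^2$ times this quantity. Since $\delta^2\le\gamma^2d^{k+1}$, the total Kullback–Leibler divergence is at most $Cn\gamma^2e^{-K^2L}$. If $L=\log(e+n\gamma^2)$, this is at most $1/8$ for large $K$. If $L=d$, then $\rho\ge1$ and the laws coincide. In both cases the total variation is at most $1/4$.

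**6. Bias of SNIPE.** Repeat the definitions of Step 5 with $1$ in place of $L$. Use $Q_{+1}$ and outcomes identically one on each block. The expected SNIPE score is $\delta\,\mathbb E_P[w_i\phi]/(1+\delta\,\mathbb E_P\phi)$. Unbiasedness under $P$ gives $\mathbb E_P[w_ix^k]=\Delta_k(p)$, and (4) gives $|\mathbb E_P[w_i(x^k-\phi)]|\le Ce^{-K^2/2}$. For large $K$, the absolute bias is at least $c\delta\asymp\min\{1,\gamma d^{(k+1)/2}\}$. ∎

### Proof of Theorem 2

Put $x_i=d^{-1}\sum_{j\in N_i}(z_j-p)$ and $\rho=K\sqrt{(\log n)/d}$, with $K$ a large constant. Each lower-bound construction has an effect of order $\delta$. We may assume that $n\delta^2$ exceeds a large constant, since otherwise $c\delta-Cn^{-1/2}\le0$. Outcome functions with given profiles are drawn independently across units, so the conditional variance of $\tau$ is at most $1/n$.

**1. Dependent lower bound.** Define $\phi$ as before, with the new $\rho$. Put $\delta=\min\{2^{-k},c_0\gamma\rho^{-k}\}$ and $\psi=\delta\phi$, where $c_0$ is a small constant. On $[-1,1]$, the function $\psi$ is bounded by $\min\{1/2,\rho\}$ and is $\kappa$-Lipschitz, with $\kappa=c_0k\gamma/\rho$.

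Prior 1 uses $P$ and the profiles $\delta x_i^k$. By Hoeffding's inequality, its data law is within $0.01$ of

$$\nu(z,y)=2^{-n}P(z)e^{f_y(z)},\qquad f_y(z)=\sum_i\log\{1+y_i\psi(x_i)\}.$$

Call $(z,y)$ *good* if $|f_y(z')-f_y(z)|\le\gamma|z'-z|_1$ for every $z'$. We claim that good pairs have $\nu$-probability at least $0.99$.

Condition on $z$. The variables $\eta_i=y_i-\psi(x_i)$ are independent and centered. For $|z'-z|_1=s$, we have $|x'-x|_1\le s$ and $|x'-x|_2\le s/\sqrt d$. The identity $\log(1+y\psi)=y\operatorname{artanh}\psi+\frac12\log(1-\psi^2)$ gives

$$|f_y(z')-f_y(z)|\le\Xi_s+3\kappa\rho s,\qquad \Xi_s=\max_{|z'-z|_1=s}\Big|\sum_i\eta_i\{\operatorname{artanh}\psi(x_i')-\operatorname{artanh}\psi(x_i)\}\Big|.$$

By symmetrization and (E2),

$$\mathbb E\,\Xi_s\le C\kappa s\,\mathbb E\max_j\Big|\frac1d\sum_{i:\,j\in N_i}\varepsilon_i\Big|\le C\kappa\rho s .$$

As a function of $y$, $\Xi_s$ is convex and $(4\kappa s/(3\sqrt d))$-Lipschitz. By (E3), it exceeds its mean by $\kappa\rho s$ with probability at most $e^{-d\rho^2/15}=n^{-K^2/15}$. A union bound over $s\le n$ proves the claim for large $K$ and small $c_0$.

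Now define

$$\tilde f_y(z)=\min_{z'}\{f_y(z')+\gamma|z-z'|_1\}.$$

This function is $\gamma$-Lipschitz, is at most $f_y$, and equals $f_y$ at good pairs. The measure $2^{-n}P(z)e^{\tilde f_y(z)}$ thus lies below $\nu$ and has mass at least $0.99$. Its normalization is within $0.01$ of $\nu$.

Prior 0 draws $y$ from the marginal of this normalization, uses the constant outcomes $y_i/3$, and uses the admissible law $Q_y\propto Pe^{\tilde f_y}$. Lemma 5 gives the dependent bound in (a).

**2. Latent traits for the independent model.** By monotonicity in $\gamma$, assume $\gamma\le\sqrt{(\log n)/d}$. Step 3 already gives $\delta\asymp1$ at this value.

For a symmetric law $\varpi$ on $[-1,1]$, write $\varpi_s(dt)\propto e^{st}\varpi(dt)$. Given $\epsilon>0$, put

$$\theta_j(t)=\epsilon\sum_{i:\,j\in N_i}t_i,\qquad E=\{t:\max_j|\theta_j(t)|\le\gamma\},\qquad s_i=\epsilon d\,x_i .$$

Let $(t,Z)$ have joint law proportional to

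$$\mathbf 1_E(t)\,P(z)\prod_ie^{s_it_i}\varpi(dt_i).$$

Given $t$, the assignments are independent with log-odds shifts $\theta_j(t)$. Call this admissible law $Q_t$. Both priors draw $t$ from its marginal and use $Q_t$.

Hoeffding's inequality, applied given $t$, shows that $\max_i|x_i|\le\rho$ with probability at least $0.99$. Given $Z$, the law of $t$ is $\prod_i\varpi_{s_i}$ conditioned on $E$. In both applications we check that

$$\Big(\prod_i\varpi_{s_i}\Big)(E)\ge0.99\qquad\text{whenever }\max_i|x_i|\le\rho.\tag{5}$$

At a cost of $0.02$ in total variation for each prior, we may then treat the $t_i$ as independent given $Z$, with laws $\varpi_{s_i}$.

**3. The term $\gamma\sqrt d$.** Take $\varpi$ uniform, and set $\delta=\epsilon d=\gamma/(2\rho)\le1/2$. When $|x_i|\le\rho$, the mean of $\varpi_{s_i}$ is at most $|s_i|\le\gamma/2$ in absolute value. Hence $|\mathbb E\theta_j|\le\gamma/4$. Hoeffding's inequality bounds the probability of $E^c$ by $2ne^{-d\rho^2/2}$, which proves (5).

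Prior 0 uses the constant profiles $t_i$. Prior 1 uses the profiles $\frac12(1-t_i^2)\delta x_i$. Integration by parts gives

$$\int t\,\varpi_s(dt)=\frac s2\int(1-t^2)\,\varpi_s(dt).$$

After the replacement in Step 2, the two laws of $y$ given $Z$ therefore coincide. For $|s|\le1$, the mean of $1-t^2$ under $\varpi_s$ is bounded below. By Chebyshev's inequality, $\tau\ge c\delta$ with probability at least $3/4$ under prior 1. Lemma 5 applies with $\delta\asymp\gamma\sqrt{d/\log n}$.

**4. The term $\gamma^kd^{k-1}$.** Let $\varpi$ put mass $1-1/d$ at zero and spread mass $1/d$ uniformly on $[-1,1]$. Take $J=\lceil K'\log n\rceil$, with $K'\ge K$ large, and $\epsilon=\gamma/J$.

When $|x_i|\le\rho$, we have $|s_i|\le1$, and $t_i\ne0$ with probability at most $e/d$. The event $E^c$ requires more than $J$ nonzero traits in one of the sums $\theta_j$. Its probability is at most $ne^J/J!$, which proves (5).

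By (E4), polynomials $f$ of degree at most $J$ satisfy

$$\Big|\int f^{(k)}d\varpi\Big|\le J^{2k}\|f\|_\infty\le CdJ^{2k+2}\int|f|\,d\varpi .$$

Let $0\le a\le c/(dJ^{2k+2})$. The Hahn–Banach theorem gives a function $\sigma$ with $|\sigma|\le1$ and $\int\sigma f\,d\varpi=a\int f^{(k)}d\varpi$ for all these $f$. Taking $f$ to be the Taylor polynomial of $e^{st}$, and using $\int e^{st}d\varpi\ge1$, we obtain

$$\Big|\int\sigma\,d\varpi_s-as^k\Big|\le\frac{2e}{(J-k)!}\le\frac{0.01}n\qquad(|s|\le1).$$

Choose $a$ as large as allowed subject to $\delta:=a(\epsilon d)^k\le2^{-k}$. Then $\delta\asymp\min\{1,\gamma^kd^{k-1}/J^{3k+2}\}$.

Prior 0 uses the constant profiles $\sigma(t_i)$. Prior 1 uses the profiles $\delta x_i^k=as_i^k$. Their data laws are within $0.06$, so Lemma 5 applies. Together with Step 3, this completes (a).

**5. Independent upper bound.** Assume $\gamma\lambda\le1$, as the bound is otherwise trivial. Let $\widehat p=n^{-1}\sum_jZ_j$ and $U_r(q)=n^{-1}\sum_iY_i\,e_r(Z_{N_i}-q)$. Use the clipped value of

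$$\sum_{r=1}^k\Delta_r(\widehat p)\{\widehat p(1-\widehat p)\}^{-r}U_r(\widehat p),$$

or zero if $\widehat p\in\{0,1\}$.

Let $\bar p$ be the mean of the $\pi_j$. It lies in a compact subinterval of $(0,1)$ determined by $p$. Put $m_r=\bar v^r\sum_i\mu_i^{(r)}(\bar p)/(n\,r!)$, which is bounded by Lemma 1, and

$$\mathcal E=d|\widehat p-\bar p|+\sum_{r=0}^k|U_r(\bar p)-m_r| .$$

By regularity,

$$U_r(\widehat p)=\sum_{s=0}^r\binom{d-r+s}s(\bar p-\widehat p)^sU_{r-s}(\bar p).$$

Combined with (2), this bounds the error by $C(\mathcal E+\gamma)$ whenever $\mathcal E$ is below a small constant. The term $\gamma$ covers $\Delta_\beta(\bar p)$ when $k<\beta$. For larger $\mathcal E$, clipping gives the same bound.

We have $\|\widehat p-\bar p\|_Q\le n^{-1/2}$. Since $\gamma\sqrt d\le1$, Lemma 3(a) and (c) give $\operatorname{Var}_QU_r(\bar p)\le Cd^{r+1}/n$. The vector $u=\pi-\bar p\mathbf 1$ sums to zero, so $|\mathbf Au|_2^2\le n\gamma^2\lambda^2$, while $|\mathbf Au|_\infty\le\gamma d$. Lemma 3(b) and (c) then give

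$$|\mathbb E_QU_r(\bar p)-m_r|\le C\gamma+\frac Cn\sum_{s=1}^k\sum_i\big(|(\mathbf Au)_i|+\gamma\sqrt d\big)^s\le C(\gamma\lambda+\gamma^k\lambda^2d^{k-2}).$$

This proves the first bound in (b).

**6. Dependent upper bound for $k=1$.** Let $W=\mathbf A-\frac dn\mathbf 1\mathbf 1^\top$ and $S=\sum_iY_i(WX)_i$, and estimate $\tau$ by $S/(nv)$. By (2), its mean under $P$ is $(1-d/n)\tau$. By (1),

$$|\partial_jS|\le|(W^\top Y)_j|+\sum_i|\partial_jY_i|\,\{1+|(WX)_i|\}.$$

The vectors $W^\top Y$ and $WX$ have Euclidean norm at most $\lambda\sqrt n$. The matrix $(|\partial_jY_i|)$ has row sums at most $C$ and column sums at most $2d$, so its operator norm is at most $C\sqrt d$. Hence $|\nabla S|_1\le C\lambda n$ and $|\nabla S|_2\le C\lambda\sqrt{dn}$ everywhere. The same bounds hold for $\mathcal T\nabla S$. Apply Lemma 2(a) to $S-\mathbb E_PS$.

**7. Dependent upper bound for $k\ge2$.** Assume $\gamma\lambda d^{(k-1)/2}\le1$, which implies $\gamma d\le1$. Use SNIPE, and put $S=\sum_iY_iw_i-n\tau$ and $g=\mathcal T\nabla S$. By Lemma 2(a) and (c),

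$$\|S/n\|_Q\le\frac\gamma n\,\||g|_1\|_Q+C\frac{d^{(k+1)/2}}{\sqrt n}.$$

Let $w_i'=\sum_{r=1}^k\Delta_r(p)v^{-r}e_{r-1}(X_{N_i})$. For $j\in N_i$,

$$\partial_je_r(X_{N_i})=e_{r-1}(X_{N_i})-X_je_{r-2}(X_{N_i\setminus j}),$$

with $e_{-1}=0$. Thus $\|\partial_jw_i-w_i'\|_P\le Cd^{(k-2)/2}$. By (1) and Lemma 1,

$$\sum_{j\in N_i}|\partial_j(Y_iw_i)-Y_iw_i'|\le C\Big(|w_i|+|w_i'|+\sum_{j\in N_i}|\partial_jw_i-w_i'|\Big).$$

The right side has $L^2(P)$ norm at most $Cd^{k/2}$. With $H_i=\mathcal T(Y_iw_i')$, Lemma 2(b) therefore gives

$$\big\||g-\mathbf A^\top H|_1\big\|_Q\le Cnd^{k/2}.$$

The definition of $\lambda$ gives $|\mathbf A^\top H|_1\le\lambda\sqrt n\,|H|_2+d|\sum_iH_i|$. Here $\|H_i\|_P\le Cd^{(k-1)/2}$, and $|\mathbb E_PH_i|\le C$ by Lemmas 1 and 3(b). Applying Lemma 2(b) and (c) to the $H_i$,

$$\frac1n\||g|_1\|_Q\le C\big\{d^{k/2}+\lambda d^{(k-1)/2}+d+d^{k/2+1}(\gamma+n^{-1/2})\big\}.$$

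Multiply by $\gamma$ and use $k\ge2$, $\lambda\ge\sqrt d$ and $\gamma d\le1$. ∎

### Proof of Corollary 1

The first two rows follow from Theorem 1, because $L=O(\log d)$. For the last two, use Theorem 2(a), and apply Theorem 2(b) to the graphs in (E6). ∎

### Proof of Theorem 3

**1. Lower bound.** Take optimal vectors in Definition 4, and put $\Sigma=I+\sum_jb_jb_j^\top$ and $\kappa=c_0/\sqrt{\log n}$, with $c_0$ small. Replace $a_i$ by $\kappa\Sigma^{1/2}a_i$ and $b_j$ by $\kappa\Sigma^{-1/2}b_j$. The inner products $\langle a_i,b_j\rangle$ are multiplied by $\kappa^2$, and the new vectors satisfy

$$|a_i|_2^2\le2\kappa^2,\qquad |b_j|_2\le\kappa\gamma,\qquad \sum_jb_jb_j^\top\preceq I .$$

Let $(\xi,Z)$ have joint density proportional to

$$P(z)\exp\Big\{-\tfrac12|\xi|_2^2+\Big\langle\xi,\ \eta+\sum_jb_jz_j\Big\rangle\Big\}.$$

The normalizing constant tends to infinity as $|\eta|_2\to\infty$. Choose $\eta$ to minimize it, so that $\mathbb E\xi=0$. The negative log-density of $\xi$ has Hessian at least $I-\frac14\sum_jb_jb_j^\top$, so (E5) applies.

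Given $\xi$, the assignment has the product law $Q_\xi$ with log-odds shifts $\langle b_j,\xi\rangle$. In the other direction, $\xi=\eta+\sum_jb_jZ_j+\zeta$, with $\zeta$ standard normal and independent of $Z$. Taking means gives $|\langle a_i,\eta\rangle|\le\kappa^2$.

Both priors draw $\xi$ and use $Q_\xi$. Prior 0 has constant outcomes $Y_i=\langle a_i,\xi\rangle$. Prior 1 draws an independent standard normal $\zeta'$ and sets

$$Y_i(z)=\langle a_i,\eta+\zeta'\rangle+\sum_{j\in N_i}\langle a_i,b_j\rangle z_j .$$

The two data laws are identical, and the effects are $0$ and $\kappa^2\Theta$. By (E5) and a union bound, each prior gives an admissible pair with probability at least $0.99$. Condition on admissibility and apply Lemma 5.

**2. Dual weights.** Let $\mathcal K$ be the set of matrices $(\langle a_i,b_j\rangle)$ with $|a_i|_2\le1$ and $\sum_j(|b_j|_2^2-\gamma^2)_+\le1$. Let $\mathcal C$ be the set of matrices supported on the edges, with absolute row sums at most one. Both sets are compact, convex and symmetric.

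For $M\in\mathcal K\cap\mathcal C$, the columns with $|b_j|_2\le2\gamma$ contribute at most $2n\Theta$ to $\langle\mathbf A,M\rangle$. The other columns have $\sum|b_j|_2^2\le4/3$ and contribute at most $d\sqrt{4n/3}$. Put $\theta=2\Theta+2d/\sqrt n$. The minimax theorem gives

$$\inf_W\Big\{\max_{M\in\mathcal K}\langle W,M\rangle+\max_{M\in\mathcal C}\langle\mathbf A-W,M\rangle\Big\}=\max_{M\in\mathcal K\cap\mathcal C}\langle\mathbf A,M\rangle<n\theta .$$

Choose $W$ for which the expression in braces is at most $n\theta$. Testing against rank-one members of $\mathcal K$ gives

$$\gamma|W^\top y|_1\le n\theta,\qquad |W^\top y|_2\le n\theta\qquad\text{whenever }|y|_\infty\le1.\tag{6}$$

**3. Risk of the estimator.** Let $M_{ij}=\partial_jY_i$ be the true slopes. Then $M\in2\mathcal C$ and $n\tau=\langle\mathbf A,M\rangle$. Put $D=W^\top M$. Since $X_j^2=v+(1-2p)X_j$,

$$\sum_{i,j}W_{ij}Y_iX_j=v\langle W,M\rangle+S,\qquad S=\sum_jX_jg_j,\qquad g_j=(W^\top Y)_j+(1-p-Z_j)D_{jj}.$$

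The function $g_j$ does not depend on $Z_j$. Also $|\langle W,M\rangle-n\tau|\le2n\theta$, so it remains to bound $S$.

Apply (6) to $y=M\varepsilon/2$, where $\varepsilon$ is a vector of independent uniform signs. Averaging, with Khintchine's inequality for the first bound, gives

$$\gamma\sum_j\Big(\sum_lD_{jl}^2\Big)^{1/2}\le Cn\theta,\qquad \Big(\sum_{j,l}D_{jl}^2\Big)^{1/2}\le2n\theta.\tag{7}$$

By (6) and (7), $\gamma|g|_1$ and $|g|_2$ are at most $Cn\theta$ everywhere. Next, $\partial_lS=g_l+\sum_{j\ne l}D_{jl}X_j$. Lemma 2(a), applied to each of these linear forms, gives

$$\mathbb E_Q|\nabla S-g|_2^2\le\gamma^2\sum_l\Big(\sum_j|D_{jl}|\Big)^2+\sum_{j,l}D_{jl}^2\le C(n\theta)^2 ,$$

where the last step uses Minkowski's inequality and (7). A final application of Lemma 2(a) gives $\|S\|_Q\le Cn\theta$. ∎
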